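\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pb}{\bar{p}}

\begin{document}

\title{A Short Proof of Local Stability for the NANO Filter, and Its Limits under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The natural gradient Gaussian approximation (NANO) filter obtains its posterior mean and covariance from two coupled implicit equations. Its stability theorem asserts that the estimation error is exponentially bounded in mean square if the model has bounded derivatives, the measurement function is almost linear, an auxiliary covariance recursion is bounded, and the initial error and noise covariances are small. This paper gives a short pathwise proof of that bound, based on one application of Stein's lemma and the triangle inequality. The noise covariances are assumed comparable to the auxiliary ones. For small bounded noise, we obtain the bound at all times. For Gaussian noise of variance at most $\delta$, we obtain it conditionally on an explicit event, which fails by time $t$ with probability $O(te^{-c/\delta})$. Some such restriction is necessary, because the unconditional statement for Gaussian noise is false: the optimal Gaussian filter diverges in mean square on a scalar system with linear dynamics, arbitrarily weak measurement nonlinearity and arbitrarily small noise. The unconditional bound does hold if the almost linear measurement observes the whole state and is sufficiently accurate relative to the process noise.
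\end{abstract}

\section{Introduction}\label{sec.intro}

\IEEEPARstart{A}{recursive} state estimator is useful only if its errors do not accumulate. For the Kalman filter (KF), the classical way to see that they do not is to weight the squared error by the inverse covariance and treat the result as a Lyapunov function \cite{deyst}. The same function gives local guarantees for the extended Kalman filter (EKF), both as a deterministic observer \cite{song} and in the presence of noise \cite{lascala,reif}. These arguments start from an explicit gain, and hence from an explicit recursion for the error.

Variational Gaussian filters have no such gain. Their update is a stationary point of a cost over Gaussian distributions, and the equations for this point contain expectations under the unknown posterior \cite{opper,rvga}. Cao \emph{et al.} \cite{nano} combine this update with moment-matching prediction to form the natural gradient Gaussian approximation (NANO) filter. Their main stability result \cite[Theorem~2]{nano} asserts that, for almost linear measurements and small noise, the estimation error $e_{t|t}$ satisfies
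\begin{equation}\label{eq.target}
\Exp\|e_{t|t}\|^2\le \epsilon\,\|e_{0|0}\|^2(1+\lambda)^{-t}+\epsilon',\quad t\ge0,
\end{equation}
for some $\epsilon,\epsilon',\lambda>0$.

The argument in \cite{nano}, the only one known to us, expands the implicit equations in tensor form, solves them for the error, and estimates the eight terms of the resulting quadratic form. It also supposes along the way that the error never leaves a small ball. We show that the expansion can be avoided, but that the localization cannot. Thus \eqref{eq.target} cannot be proved exactly as stated in \cite{nano}, and our main theorem is a corrected version, with an explicit condition on the noise in place of the supposition about the error. The contributions are the following:

\begin{itemize}
\item We give a short proof of \eqref{eq.target} for almost linear measurements, small initial error and small noise covariances, under the regularity and covariance bounds of Section~\ref{sec.problem}. The bound is unconditional for small bounded noise. For Gaussian noise, it is conditional on no noise sample having exceeded a fixed level. The proof covers every stationary point of the update and needs no rank condition on the measurement.

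\item We show that the unconditional bound fails for Gaussian noise under the same hypotheses, however small the noise and the measurement nonlinearity are.

\item We prove the unconditional bound, for any noise law and initial error, when the measurement is close to a linear map of full column rank and is sufficiently accurate relative to the process noise.
\end{itemize}

Section~\ref{sec.problem} describes the filter and the assumptions. Section~\ref{sec.analysis} contains the whole proof of the main theorem. Section~\ref{sec.gaussian} treats Gaussian noise without conditioning, and Section~\ref{sec.discussion} relates the results to earlier work.

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $f'$ for a Jacobian, and $\nabla$, $\nabla^2$ for the gradient and Hessian in the state. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The symbol $O(a)$ stands for a scalar, vector or matrix of norm at most a constant times $a$. In Section~\ref{sec.analysis}, these constants and the thresholds implied by ``sufficiently small'' depend only on the numbers $n,m,L,N$ introduced below.

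\section{Problem Statement}\label{sec.problem}

The state $x_t\in\mathbb{R}^n$ and the measurement $y_t\in\mathbb{R}^m$ obey
\begin{equation}\nonumber
x_t=f(x_{t-1})+\xi_t,\qquad y_t=g(x_t)+\zeta_t,\qquad t\ge1.
\end{equation}
The noises $\xi_t,\zeta_t$ are all independent, with zero mean and covariances $Q_t,R_t>0$. The initial values $x_0$, $\hat x_{0|0}$ and $P_{0|0}>0$ are given, and the errors are $e_{t|s}=x_t-\hat x_{t|s}$.

Let $\Exp_t$ and $\mathrm{Cov}_t$ denote the mean and covariance over a dummy variable $X\sim\mathcal N(\hat x_{t|t},P_{t|t})$, with all other quantities held fixed. The NANO filter predicts by moment matching:
\begin{equation}\label{eq.prediction}
\begin{aligned}
\hat x_{t|t-1}&=\Exp_{t-1}\{f(X)\},\\
P_{t|t-1}&=\mathrm{Cov}_{t-1}\{f(X)\}+Q_t.
\end{aligned}
\end{equation}
With the loss $\ell(x,y)=\frac12(y-g(x))^\top R_t^{-1}(y-g(x))$ and the Kullback--Leibler divergence $D_{\mathrm{KL}}$, its update cost is
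\begin{equation}\nonumber
\begin{aligned}
J(\mu,P)={}&\Exp_{X\sim\mathcal N(\mu,P)}\{\ell(X,y_t)\}\\
&+D_{\mathrm{KL}}\big(\mathcal N(\mu,P)\,\|\,\mathcal N(\hat x_{t|t-1},P_{t|t-1})\big).
\end{aligned}
\end{equation}
A minimizer exists, because $\ell\ge0$ and the divergence has compact sublevel sets. The stationary points of $J$ are the solutions, with $P_{t|t}>0$, of \cite{opper,rvga}
\begin{subequations}\label{eq.update}
\begin{align}
\hat x_{t|t}&=\hat x_{t|t-1}-P_{t|t-1}\Exp_t\{\nabla\ell(X,y_t)\},\label{eq.update x}\\
P_{t|t}^{-1}&=P_{t|t-1}^{-1}+\Exp_t\{\nabla^2\ell(X,y_t)\}.\label{eq.update P}
\end{align}
\end{subequations}
As in \cite{nano}, the stability analysis takes \eqref{eq.update} as the definition of the update. Any measurable choice of solution is allowed.

\begin{assumption}\label{as.regular}
The function $f$ is differentiable, $g$ is twice differentiable, and there is $L\ge1$ such that, for all $x,z,v$,
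\begin{gather*}
\|f'(x)\|,\ \|g'(x)\|\le L,\qquad
\Big\|\sum_{k}v_k\nabla^2g^k(x)\Big\|\le L\|v\|,\\
\|f(x+z)-f(x)-f'(x)z\|\le L\|z\|^2.
\end{gather*}
\end{assumption}

The first line is Assumption~2 of \cite{nano}. The second is needed only at $x=\hat x_{t|t}$, where \cite{nano} uses it for small $z$; for large $z$ it follows from the first. To quantify ``almost linear'', fix a matrix $C$ with $\|C\|\le L$ and put
\begin{equation}\nonumber
\kappa=\sup_x\|g'(x)-C\|,\qquad M_t=C^\top R_t^{-1}C\ge0.
\end{equation}

The auxiliary covariances of \cite{nano}, started from $\tilde P_{0|0}=P_{0|0}$, are given by
\begin{equation}\label{eq.auxiliary}
\begin{aligned}
\tilde P_{t|t-1}&=F_{t-1}\tilde P_{t-1|t-1}F_{t-1}^\top+Q_t,\\
\tilde P_{t|t}^{-1}&=\tilde P_{t|t-1}^{-1}+D_t,
\end{aligned}
\end{equation}
where $F_t=f'(\hat x_{t|t})$ and $D_t=\Exp_t\{\nabla^2\ell(X,g(\hat x_{t|t}))\}$.

\begin{assumption}\label{as.covariance}
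There are $\pb>0$ and $N\ge1$ such that, for all $t$,
\begin{equation}\nonumber
0<\tilde P_{t|t},\,\tilde P_{t|t-1}\le\pb I,\qquad
Q_t,\,R_t,\,P_{0|0}\ge\frac{\pb}{N}I.
\end{equation}
\end{assumption}

The first condition is Assumption~3 of \cite{nano} without its uniform lower bound $\underline pI$. For constant $Q,R>0$, as with the identically distributed noises of that paper's model, the second condition only defines the ratio $N$. For time-varying noises it is a uniformity requirement. Nothing is assumed about the actual covariances $P_{t|t}$, $t\ge1$.

\begin{remark}\label{rem.scale}
Since $Q_t$ and $R_t$ enter \eqref{eq.auxiliary}, the auxiliary covariances shrink with the noise. For example, if $g(x)=Cx$ and $R_t\le\delta I$, any lower bound $\underline pI$ on $\tilde P_{t|t}$ satisfies $\underline p\|C\|^2\le\delta$. Fixing $\underline p$ and then taking $\delta$ small would leave no system with $C\ne0$. Our thresholds therefore depend on the scale-free ratio $N$.
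\end{remark}

We consider two questions:
\begin{enumerate}[label=\textbf{Q\arabic*:}]
\item Can the error be bounded directly from the implicit equations \eqref{eq.update}, without solving them?
\item Does \eqref{eq.target} survive the rare large samples of Gaussian noise?
\end{enumerate}

\section{Theoretical Analysis}\label{sec.analysis}

This section answers \textbf{Q1}. We fix a realization of the noise and follow the weighted error and the disturbance size
\begin{equation}\nonumber
V_{t|s}=\sqrt{\pb}\,\|P_{t|s}^{-1/2}e_{t|s}\|,\qquad
d_t=\|\xi_t\|+\|\zeta_t\|+\sqrt{\pb}.
\end{equation}
Note that $\|e_{t|s}\|\le\sqrt2\,V_{t|s}$ whenever $P_{t|s}\le2\pb I$. Up to small terms, prediction contracts $V$ by the factor
\begin{equation}\nonumber
\rho=\sqrt{1-1/(4N)}<1,
\end{equation}
and the update does not increase it. The inequality $P_{t|t}\le2\tilde P_{t|t}$ is carried along in the same induction.

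\subsection{An Inequality for All Stationary Points}

The derivatives of the loss are
\begin{equation}\nonumber
\begin{aligned}
\nabla\ell(x,y)={}&g'(x)^\top R_t^{-1}(g(x)-y),\\
\nabla^2\ell(x,y)={}&g'(x)^\top R_t^{-1}g'(x)\\
&+\textstyle\sum_k[R_t^{-1}(g(x)-y)]_k\nabla^2g^k(x).
\end{aligned}
\end{equation}
Moreover, $g(x)-y_t=G(x-x_t)-\zeta_t$, where $G$ is the average of $g'$ over the segment from $x_t$ to $x$. Both $g'(x)$ and $G$ have norm at most $L$ and lie within $\kappa$ of $C$. With $L_t=L\|R_t^{-1}\|$, it follows that
\begin{align}
\|\nabla\ell(x,y_t)-M_t(x-x_t)\|&\le L_t(2\kappa\|x-x_t\|+\|\zeta_t\|),\label{eq.gradient}\\
\|\nabla^2\ell(x,y)-M_t\|&\le L_t(2\kappa+\|g(x)-y\|).\label{eq.hessian}
\end{align}
The first lemma controls the mean and the covariance of a stationary point at once.

\begin{lemma}[Energy inequality]\label{lem.energy}
Let $U=X-x_t$ and $W_t^2=\Exp_t\|U\|^2=\|e_{t|t}\|^2+\Tr(P_{t|t})$. Under Assumption~\ref{as.regular}, every solution of \eqref{eq.update} satisfies
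\begin{equation}\label{eq.energy}
\begin{aligned}
&\Exp_t\big\{U^\top P_{t|t-1}^{-1}(U+e_{t|t-1})+U^\top M_tU\big\}\\
&\qquad\le n+L_t\big(2\kappa W_t^2+\|\zeta_t\|W_t\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(x)=P_{t|t-1}^{-1}(x-\hat x_{t|t-1})+\nabla\ell(x,y_t)$. Equations \eqref{eq.update} say that $\Exp_t\{\phi(X)\}=0$ and $\Exp_t\{\phi'(X)\}=P_{t|t}^{-1}$. Since $\phi$ and $\phi'$ grow at most linearly, Gaussian integration by parts (Stein's lemma \cite{stein}) gives
\begin{equation}\nonumber
\begin{aligned}
\Exp_t\{U^\top\phi(X)\}&=\Exp_t\{(X-\hat x_{t|t})^\top\phi(X)\}\\
&=\Tr\big(P_{t|t}\Exp_t\{\phi'(X)\}\big)=n.
\end{aligned}
\end{equation}
Now substitute $X-\hat x_{t|t-1}=U+e_{t|t-1}$ in $\phi(X)$, and use \eqref{eq.gradient} and $\Exp_t\|U\|\le W_t$.
\end{proof}

\subsection{Prediction and Update Steps}

Assumptions~\ref{as.regular} and~\ref{as.covariance} are in force in the next two lemmas.

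\begin{lemma}[Prediction step]\label{lem.prediction}
If $P_{t-1|t-1}\le2\tilde P_{t-1|t-1}$ and $d_t$ is sufficiently small, then
\begin{equation}\label{eq.prior bounds}
\frac{\pb}{2N}I\le P_{t|t-1}\le2\rho^2\tilde P_{t|t-1}
\end{equation}
and $V_{t|t-1}\le\rho V_{t-1|t-1}+O(V_{t-1|t-1}^2+d_t)$.
\end{lemma}

\begin{proof}
Write $\hat x,P,F$ for $\hat x_{t-1|t-1},P_{t-1|t-1},F_{t-1}$, and let $Z\sim\mathcal N(0,P)$. Then $f(\hat x+Z)=f(\hat x)+FZ+O(\|Z\|^2)$. Since $P\le2\pb I$ and $\pb\le d_t^2\le1$, taking moments gives
\begin{equation}\label{eq.moments}
\begin{aligned}
\hat x_{t|t-1}&=f(\hat x)+O(\pb),\\
P_{t|t-1}&=FPF^\top+Q_t+O(\pb^{3/2}).
\end{aligned}
\end{equation}
As $Q_t\ge(\pb/N)I$, the last remainder lies between $-\frac12Q_t$ and $\frac12Q_t$ for sufficiently small $\pb$. This gives the lower bound in \eqref{eq.prior bounds}. Using first $\tilde P_{t|t-1}\le NQ_t$ and then $P_{t|t-1}\le2NQ_t$, it also gives
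\begin{equation}\nonumber
\begin{aligned}
P_{t|t-1}&\le2\tilde P_{t|t-1}-\tfrac12Q_t\le2\rho^2\tilde P_{t|t-1},\\
FPF^\top&\le P_{t|t-1}-\tfrac12Q_t\le\rho^2P_{t|t-1}.
\end{aligned}
\end{equation}
The second line means that $\|P_{t|t-1}^{-1/2}FP^{1/2}\|\le\rho$. Finally,
\begin{equation}\nonumber
e_{t|t-1}=Fe_{t-1|t-1}+\xi_t+O(\|e_{t-1|t-1}\|^2+\pb).
\end{equation}
Multiply by $\sqrt{\pb}\,P_{t|t-1}^{-1/2}$, whose norm is at most $\sqrt{2N}$, and apply the triangle inequality.
\end{proof}

The factor $\rho^2$ in \eqref{eq.prior bounds} is a margin, which the update can spend on the nonlinearity of $g$.

\begin{lemma}[Update step]\label{lem.update}
If \eqref{eq.prior bounds} holds and $\theta=\kappa+V_{t|t-1}+d_t$ is sufficiently small, then every solution of \eqref{eq.update} satisfies $P_{t|t}\le2\tilde P_{t|t}$ and $V_{t|t}\le(1+O(\theta))V_{t|t-1}+O(d_t)$.
\end{lemma}

\begin{proof}
We have $\frac12I\le\pb P_{t|t-1}^{-1}\le2NI$ and $\pb L_t\le LN$. Multiplying \eqref{eq.energy} by $\pb$ therefore yields
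\begin{equation}\nonumber
(\tfrac12-2LN\kappa)W_t^2\le n\pb+N(2\|e_{t|t-1}\|+L\|\zeta_t\|)W_t.
\end{equation}
For $\kappa\le1/(8LN)$, this implies
\begin{equation}\label{eq.W}
W_t=O(V_{t|t-1}+d_t)=O(\theta).
\end{equation}
Let $H_t=\Exp_t\{\nabla^2\ell(X,y_t)\}$. For both $y=y_t$ and $y=g(\hat x_{t|t})$ we have $\Exp_t\|g(X)-y\|\le LW_t+\|\zeta_t\|=O(\theta)$. Hence, by \eqref{eq.hessian},
\begin{equation}\label{eq.HD}
H_t=M_t+O(\theta/\pb),\qquad D_t=M_t+O(\theta/\pb).
\end{equation}

Consider the covariance first. By \eqref{eq.update P}, \eqref{eq.auxiliary}, \eqref{eq.prior bounds} and \eqref{eq.HD},
\begin{equation}\nonumber
2P_{t|t}^{-1}-\tilde P_{t|t}^{-1}\ge(\rho^{-2}-1)\tilde P_{t|t-1}^{-1}+M_t+O(\theta/\pb).
\end{equation}
The right side is positive semidefinite for sufficiently small $\theta$, since $\tilde P_{t|t-1}^{-1}\ge I/\pb$ and $M_t\ge0$. Thus $P_{t|t}\le2\tilde P_{t|t}\le2\pb I$. Likewise, \eqref{eq.update P}, \eqref{eq.HD} and $P_{t|t-1}^{-1}\ge I/(2\pb)$ give $P_{t|t}^{-1}\ge(1-O(\theta))P_{t|t-1}^{-1}$, so that
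\begin{equation}\label{eq.nonexpansive}
\|P_{t|t}^{1/2}P_{t|t-1}^{-1/2}\|\le1+O(\theta).
\end{equation}

For the error, subtract \eqref{eq.update x} from $x_t$, multiply by $P_{t|t-1}^{-1}$, and add $H_te_{t|t}$ to both sides:
\begin{equation}\label{eq.information}
P_{t|t}^{-1}e_{t|t}=P_{t|t-1}^{-1}e_{t|t-1}+\Exp_t\{\nabla\ell(X,y_t)\}+H_te_{t|t}.
\end{equation}
By \eqref{eq.gradient} and \eqref{eq.HD}, the last two terms are
\begin{equation}\nonumber
-M_te_{t|t}+O\Big(\frac{\kappa W_t+\|\zeta_t\|}{\pb}\Big)
\quad\text{and}\quad
M_te_{t|t}+O\Big(\frac{\theta W_t}{\pb}\Big).
\end{equation}
Their leading parts cancel, and by \eqref{eq.W} their sum is $O((\theta V_{t|t-1}+d_t)/\pb)$. Multiply \eqref{eq.information} by $\sqrt{\pb}\,P_{t|t}^{1/2}$, whose norm is at most $\sqrt2\,\pb$, and apply the triangle inequality and \eqref{eq.nonexpansive}.
\end{proof}

\subsection{Stability Analysis}

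Chaining the two steps gives the main theorem.

\begin{theorem}\label{thm.main}
There exist $\kappa_0,\delta_0,\eta,c>0$ and $\alpha\in(0,1)$, depending only on $n,m,L,N$, with the following property. Suppose that Assumptions~\ref{as.regular} and~\ref{as.covariance} hold, $\kappa\le\kappa_0$, $\|e_{0|0}\|\le\eta$, and $Q_t,R_t\le\delta I$ for all $t$, where $\delta\le\delta_0$. Define the event
\begin{equation}\nonumber
\Omega_t=\{\|\xi_k\|+\|\zeta_k\|\le\eta\ \text{ for }1\le k\le t\}.
\end{equation}
Then, for every $t\ge0$:

(i) On $\Omega_t$, we have $P_{t|t}\le2\tilde P_{t|t}$ and
\begin{equation}\label{eq.pathwise}
\|e_{t|t}\|\le c\,\alpha^t\|e_{0|0}\|+c\sum_{k=1}^t\alpha^{t-k}d_k.
\end{equation}

(ii) With $\epsilon=2c^2$, $\lambda=\alpha^{-2}-1$ and $\epsilon'=O(\delta)$,
\begin{equation}\nonumber
\Exp\big\{\|e_{t|t}\|^2\,\big|\,\Omega_t\big\}\le\epsilon\,\|e_{0|0}\|^2(1+\lambda)^{-t}+\epsilon'.
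\end{equation}
In particular, \eqref{eq.target} holds if $\|\xi_k\|+\|\zeta_k\|\le\eta$ almost surely for all $k$.

(iii) If the noises are Gaussian, then
\begin{equation}\nonumber
\Prob(\Omega_t)\ge1-(2^{n/2}+2^{m/2})\,t\,e^{-\eta^2/(16\delta)}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.prediction} and~\ref{lem.update}, there is $c_1\ge1$ such that the following holds for all sufficiently small $\beta>0$. If $P_{k-1|k-1}\le2\tilde P_{k-1|k-1}$ and $\kappa,V_{k-1|k-1},d_k\le\beta$, then $\theta=O(\beta)$, and hence
\begin{equation}\label{eq.step}
P_{k|k}\le2\tilde P_{k|k},\quad V_{k|k}\le(\rho+c_1\beta)V_{k-1|k-1}+c_1d_k.
\end{equation}
Fix such a $\beta$ with $\alpha=\rho+c_1\beta<1$, and set
\begin{equation}\nonumber
\kappa_0=\beta,\qquad\eta=\frac{(1-\alpha)\beta}{2c_1\sqrt N},\qquad\delta_0=\frac{\eta^2}{3(n+m+N)}.
\end{equation}
Since $\pb\le N\delta\le\eta^2$, on $\Omega_t$ we have $c_1d_k\le2c_1\eta\le(1-\alpha)\beta$ for $k\le t$. So \eqref{eq.step} gives $V_{k|k}\le\beta$ and reproduces its own hypotheses. These hold initially, because $P_{0|0}=\tilde P_{0|0}$ and $V_{0|0}\le\sqrt N\|e_{0|0}\|\le\beta$. Iterating \eqref{eq.step} and using $\|e_{t|t}\|\le\sqrt2\,V_{t|t}$ proves (i), with $c=c_1\sqrt{2N}$.

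Next, $\Exp\{d_k^2\}\le3(n+m+N)\delta\le\eta^2$. Each of the independent events defining $\Omega_t$ thus has positive probability. Conditioning on $\Omega_t$ only removes the upper tail of $d_k$, so $\Exp\{d_k^2\mid\Omega_t\}\le\Exp\{d_k^2\}$. Minkowski's inequality applied to \eqref{eq.pathwise} now proves (ii), with $\epsilon'=6c^2(n+m+N)\delta/(1-\alpha)^2$.

Finally, Gaussian noise with $Q_k\le\delta I$ satisfies $\Exp\{e^{\|\xi_k\|^2/(4\delta)}\}\le2^{n/2}$. By Markov's inequality, $\Prob(\|\xi_k\|>\eta/2)\le2^{n/2}e^{-\eta^2/(16\delta)}$. The same estimate for $\zeta_k$ and a union bound prove (iii).
\end{proof}

\begin{remark}
Since $\delta_0\le\eta$, the theorem covers the initial condition $\|e_{0|0}\|\le\delta$ of \cite{nano}. The prediction rule enters only through \eqref{eq.moments}, so any rule with that property, such as the EKF prediction, may replace \eqref{eq.prediction}.
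\end{remark}

\section{Gaussian Noise without Conditioning}\label{sec.gaussian}

This section answers \textbf{Q2}. The answer is negative in general, and positive for accurate measurements of the whole state.

\subsection{Divergence of the Optimal Gaussian Approximation}

The Hessian of the loss contains the product of the residual and $\nabla^2g$. After one large noise sample, this product can make the posterior variance collapse. The filter then gives too little weight to the next measurement, and the residual grows further.

\begin{proposition}\label{prop.divergence}
Let $0<\kappa\le1/8$ and $\delta>0$ be arbitrary. Consider the scalar system
\begin{equation}\nonumber
f(x)=9x,\qquad g(x)=x+\kappa\sin x,
\end{equation}
with Gaussian noises, $Q_t=R_t=P_{0|0}=\delta$ and $x_0=\hat x_{0|0}=0$. Let each update be a global minimizer of $J$. Then Assumptions~\ref{as.regular} and~\ref{as.covariance} hold with $L=9$ and $N=163$, and all auxiliary covariances lie in $[2\delta/5,\,163\delta]$. Nevertheless, there is $p>0$ such that $\Exp\{e_{t|t}^2\}\ge p\,4^t$ for all $t\ge1$.
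\end{proposition}

\begin{proof}
For $X\sim\mathcal N(\mu,P)$ we have $\Exp\{\sin X\}=e^{-P/2}\sin\mu$ and
\begin{equation}\label{eq.sine}
|\Exp\{(X-\mu)\sin X\}|=Pe^{-P/2}|\cos\mu|\le1.
\end{equation}

We first check the assumptions. Assumption~\ref{as.regular} is clear. Since
\begin{equation}\nonumber
\delta D_t=\Exp_t\{g'(X)^2+g''(X)(g(X)-g(\hat x_{t|t}))\},
\end{equation}
\eqref{eq.sine} gives $|\delta D_t-1|\le3\kappa+3\kappa^2\le\frac12$ on every path. By induction in \eqref{eq.auxiliary}, $2\delta/5\le\tilde P_{t|t}\le2\delta$ and $\delta\le\tilde P_{t|t-1}\le163\delta$.

Next, we describe the update when the residual is large. Put
\begin{equation}\nonumber
b_t=\frac{\delta}{P_{t|t-1}}\in(0,1],\qquad r_t=\frac{b_t}{1+b_t}(y_t-\hat x_{t|t-1}),
\end{equation}
and write $\mu=y_t-r_t+u$. Completing the square and using \eqref{eq.sine}, we find that $2\delta J(\mu,P)$ equals, up to an additive constant,
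\begin{equation}\nonumber
\begin{aligned}
\Phi={}&(1+b_t)(u^2+P)-\delta\log P\\
&-2\kappa(r_t-u)e^{-P/2}\sin\mu+\omega(\mu,P),
\end{aligned}
\end{equation}
where $|\omega|\le1$. Let $r_t\ge10$, and let $c_2,c_3$ denote constants depending only on $\kappa$ and $\delta$. Choosing $P=1/r_t$ and $|u|\le\pi$ with $\sin\mu=1$ gives $\Phi\le-2\kappa r_t+\delta\log r_t+c_2$. On the other hand, $\Phi\ge\frac12u^2-2\kappa r_te^{-P/2}-c_3$ everywhere, because $P-\delta\log P$ and $\frac12u^2-2\kappa|u|$ are bounded below. Every minimizer therefore satisfies
\begin{equation}\nonumber
\tfrac12u^2+2\kappa r_t(1-e^{-P/2})\le\delta\log r_t+c_2+c_3.
\end{equation}
Hence there is $r_*\ge10$, depending only on $\kappa$ and $\delta$, such that
\begin{equation}\label{eq.collapse}
r_t\ge r_*\ \Longrightarrow\ P_{t|t}\le\frac{\delta}{81}\ \text{ and }\ y_t-\hat x_{t|t}\ge\frac56r_t.
\end{equation}

Finally, consider the event that $\xi_1\ge83r_*+1$, that $|\xi_t|\le t$ for all $t\ge2$, and that $|\zeta_t|\le t/2$ for all $t\ge1$. Its probability $p$ is positive, by independence and the summability of the Gaussian tails. On this event $|y_t-x_t|\le t$ for all $t$, and $r_1=y_1/83\ge r_*$. Suppose that $r_t\ge2^{t-1}r_*$, so that $r_t\ge10t$. By \eqref{eq.collapse}, $e_{t|t}\ge\frac56r_t-t$ and $P_{t+1|t}=81P_{t|t}+\delta\le2\delta$. Thus $b_{t+1}\ge\frac12$, and
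\begin{equation}\nonumber
r_{t+1}\ge\tfrac13\big(9e_{t|t}-2(t+1)\big)\ge\tfrac52r_t-5t\ge2r_t.
\end{equation}
By induction, $e_{t|t}\ge r_t/2\ge2^t$ for all $t\ge1$ on this event.
\end{proof}

Here $L$ and $N$ do not depend on $\kappa$ or $\delta$, so Theorem~\ref{thm.main} applies to this system when both are small. The conditioning in part (ii) therefore cannot be removed. Nor can the failure be blamed on the choice among stationary points, as the next example shows.

\begin{example}[Exactly linear measurement]
Let $x=(a,z)\in\mathbb{R}^2$, $f(x)=(0,\,2z-2\sin z)$ and $g(x)=a$. Take Gaussian noises, $Q_t=P_{0|0}=\delta I$, $R_t=\delta$ and $x_0=\hat x_{0|0}=0$, with any $\delta>0$. The only solution of \eqref{eq.update} is the KF update. It leaves the estimate of $z$ unchanged, since $P_{t|t-1}$ is diagonal. As $f$ is odd, that estimate stays at $0$. Hence $F_t=0$, $\tilde P_{t|t-1}=\delta I$ and $\tilde P_{t|t}=\mathrm{diag}(\delta/2,\delta)$ for $t\ge1$, and both assumptions hold. With positive probability, $z_1\ge8$ and $\|\xi_t\|\le t$ for all $t\ge2$. In that case $z_{t+1}\ge2z_t-t-3\ge\frac32z_t$ by induction, so \eqref{eq.target} fails.
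\end{example}

\subsection{Stability with Accurate Measurements}

If the measurement observes the whole state and outweighs the prior, Lemma~\ref{lem.energy} is already a contraction. Neither conditioning nor Assumption~\ref{as.covariance} is then needed.

\begin{theorem}\label{thm.global}
Let Assumption~\ref{as.regular} hold. Suppose that $C^\top C\ge\sigma^2I$, $qI\le Q_t\le\bar qI$ and $(\delta/K)I\le R_t\le\delta I$, for positive constants satisfying
\begin{equation}\nonumber
\kappa\le\frac{\sigma^2}{8LK},\qquad\delta\le\frac{q\sigma^2}{2L^2}.
\end{equation}
Then \eqref{eq.target} holds with $\epsilon=\lambda=1$, for every initial error and every noise law with these covariances.
\end{theorem}

\begin{proof}
Completing the square gives $U^\top P_{t|t-1}^{-1}(U+e_{t|t-1})\ge-\|e_{t|t-1}\|^2/(4q)$, since $P_{t|t-1}\ge qI$. Also, $\delta M_t\ge\sigma^2I$ and $\delta L_t\le LK$. Multiplying \eqref{eq.energy} by $\delta$ yields
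\begin{equation}\nonumber
\sigma^2W_t^2\le n\delta+\frac{\delta}{4q}\|e_{t|t-1}\|^2+2LK\kappa W_t^2+LK\|\zeta_t\|W_t.
\end{equation}
The last two terms sum to at most $\frac12\sigma^2W_t^2+L^2K^2\|\zeta_t\|^2/\sigma^2$. By \eqref{eq.prediction}, $\|e_{t|t-1}\|\le LW_{t-1}+\|\xi_t\|$. Therefore
\begin{equation}\nonumber
W_t^2\le\frac12W_{t-1}^2+\frac{\|\xi_t\|^2}{2L^2}+\frac{2n\delta}{\sigma^2}+\frac{2L^2K^2}{\sigma^4}\|\zeta_t\|^2.
\end{equation}
The last three terms have total expectation at most some $B$ independent of $t$. Iterating gives $\Exp\|e_{t|t}\|^2\le\Exp\{W_t^2\}\le2^{-t}\|e_{0|0}\|^2+\Tr(P_{0|0})+2B$.
\end{proof}

\section{Discussions}\label{sec.discussion}

\noindent\textbf{Comparison with the Original Argument:}
The filter, the auxiliary recursion \eqref{eq.auxiliary} and the form of the bound are due to Cao \emph{et al.} \cite{nano}, and recent work still refers to that paper for stability \cite{nanom}. Our proof is simpler in three places. First, Lemma~\ref{lem.energy} and the identity \eqref{eq.information} replace the two families of tensor-valued auxiliary functions, their Taylor expansions, and the matrix inversion that isolates the error. Second, we estimate a norm rather than its square, so there are no cross terms and the Lyapunov function need not be recentered. Third, a deterministic induction replaces the supermartingale-like argument, so the dependence of the posterior on the current noise requires no attention.

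The contraction in \cite{nano} is checked for linear $g$, taking $C$ of full column rank and $P_{t|t}=\tilde P_{t|t}$, and is then extended by continuity. Lemmas~\ref{lem.prediction} and~\ref{lem.update} use none of these steps. The supposition there that $\|e_{t|t}\|<\eta$ for all $t$ would by itself give \eqref{eq.target} with $\epsilon'=\eta^2$. Theorem~\ref{thm.main} instead deduces that the error stays small from a condition on the noise, and obtains $\epsilon'=O(\delta)$. We do not revisit the separate result of \cite{nano} on the inner natural gradient iteration.

\noindent\textbf{Stability of Kalman-Type Filters:}
The inverse-covariance weight, and the contraction that process noise produces in it, are classical \cite{deyst,song,reif}. So is the use of monotonicity to compare Riccati recursions \cite{bitmead}, on which the invariant $P_{t|t}\le2\tilde P_{t|t}$ rests. It has been noted for the EKF that guarantees in the style of \cite{reif} lapse once the error leaves a small ball \cite{singh}. Passing from a pathwise bound to a high-probability one is also a known device; see, e.g., \cite{baranowski}. Karvonen \emph{et al.} \cite{karvonen} prove time-uniform mean square bounds for filters with an explicit gain on contractive or fully observed models, and Theorem~\ref{thm.global} is a result of that kind for the implicit update.

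\noindent\textbf{Variational Gaussian Approximation:}
The stationarity conditions in the form $\Exp_t\{\phi\}=0$, $\Exp_t\{\phi'\}=P_{t|t}^{-1}$ are standard \cite{opper,lambert}. The proof of Lemma~\ref{lem.energy} adapts the familiar integration by parts that bounds the second moment of a strongly log-concave distribution; see, e.g., \cite{durmus} for that bound. Divergence of the NANO filter through loss of positive definiteness in the inner iteration is reported in \cite{nanop}. The mechanism in Proposition~\ref{prop.divergence} is different, since there every update is exact and every variance is positive.

\section{Conclusion}

For almost linear measurements, small initial error and bounded auxiliary covariances comparable to the small noise covariances, the stability of the NANO filter follows from one integration by parts and a scalar recursion. The mean square bound holds at all times for small bounded noise. For Gaussian noise it holds conditionally on an event that remains likely over exponentially long horizons. The unconditional Gaussian version is false in general, but is true when the whole state is measured accurately enough.

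\end{document}
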